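\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.75em}{0.75em}\smallskip}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}_{\alpha,\beta}^{\delta}}
\newcommand{\xd}{x^{\dagger}}
\newcommand{\xr}{x_{\alpha,\beta}^{\delta}}

\begin{document}

\begin{center}
\Large\bf A short proof of the linear convergence rate\\
for $\ell_{1}^{2}-\eta\ell_{2}^{2}$ regularization
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip
\begin{quote}
{\bf Abstract.}
A theorem of Li and Ding states that, for $0<\eta<1$, regularization with the non-convex penalty $\ell_{1}^{2}-\eta\ell_{2}^{2}$ recovers a sparse solution at the rate $\mathcal{O}(\delta)$ under a source condition, whether the parameter is chosen a priori or by the discrepancy principle. We give a short proof. The penalty is written as a double sum and compared, term by term, with the squared $\ell_{1}$-norm of one auxiliary vector. The resulting inequality holds on all of $\ell_{1}$, with explicit constants that do not depend on the regularization parameters. The same comparison shows that, for small noise, the rate is uniform in $\eta$ and remains true at $\eta=1$.

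\smallskip
{\bf Keywords.} Sparsity regularization, non-convex penalty, source condition, convergence rate, discrepancy principle
\end{quote}

\section{Introduction}\label{sec1}

Let $A$ be a bounded linear operator from the real sequence space $\ell_{2}$ to a Hilbert space $Y$. We want to recover a sparse solution $\xd$ of the ill-posed equation
\begin{equation}\label{eq:op}
    Ax=y
\end{equation}
from data $y^{\delta}$ with $\|y-y^{\delta}\|_{Y}\leq\delta$. For this purpose Li and Ding \cite{LD25a} proposed the method
\begin{equation}\label{eq:tik}
    \min_{x\in\ell_{2}}\left\{\cJ(x)=\frac{1}{q}\|Ax-y^{\delta}\|_{Y}^{q}+\cR_{\alpha,\beta}(x)\right\},
\end{equation}
where $1\leq q\leq 2$, $\alpha\geq\beta>0$, $\eta=\beta/\alpha$, and
\begin{equation*}
    \cR_{\alpha,\beta}(x)=\alpha\cR_{\eta}(x),\qquad
    \cR_{\eta}(x)=\|x\|_{\ell_{1}}^{2}-\eta\|x\|_{\ell_{2}}^{2}.
\end{equation*}
Their main theoretical result is an error bound of order $\delta$ for $\eta<1$ \cite[Theorems 3.8 and 3.10]{LD25a}. Its proof is the subject of this paper.

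\subsection{Some convergence rate results for sparse regularization}

Rates for non-smooth penalties are usually derived from a variational inequality, which bounds the error by the increment of the penalty plus a multiple of the residual. This approach goes back to Hofmann, Kaltenbacher, P\"oschl and Scherzer \cite{HKPS07}. In \cite{GHS08}, Grasmair, Haltmeier and Scherzer used it to obtain the rate $\mathcal{O}(\delta)$ for the $\ell_{1}$ penalty. The source condition used below appears in \cite{BL09,G09}. In \cite[Section 5]{BFH13}, Burger, Flemming and Hofmann combined such a condition with a splitting of the coordinates into two groups. Ding and Han \cite{DH19} proved the linear rate for the penalty $\alpha\ell_{1}-\beta\ell_{2}$.

For $\cR_{\eta}$, the work lies in the variational inequality \cite[Lemma 3.7]{LD25a}. Li and Ding multiply the error by the weight $\|x\|_{\ell_{1}}+\|\xd\|_{\ell_{1}}$ and expand the result into an identity with two remainder terms. One remainder has a sign, and the other is bounded by restricting $x$ to a sublevel set of the penalty. They then divide by the weight and replace it by a constant, a step that needs a correction (Remark \ref{rem:gap}). Their sequel \cite{LD25b} treats nonlinear operators. Its rates are again for $\eta<1$, and its well-posedness results for $\eta=1$ assume a coercive operator.

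More recently, Yu and Huang \cite[Lemma 2.3]{YH26} proved a cone inequality for constrained minimizers of $\cR_{\eta}$ in $\mathbb{R}^{n}$, by distinguishing two cases and factoring two differences of squares. Together with the source condition, their argument quickly gives the rate under the discrepancy principle for $\eta<1$. It starts from $\cR_{\eta}(x)\leq\cR_{\eta}(\xd)$, however, so their lemma contains neither the variational inequality nor the a priori estimates.

\subsection{Contribution and organization}

Our proof rests on one observation. If $x$ is clipped at the level $|\xd_{i}|$ on the support of $\xd$ and multiplied by $1-\eta$ elsewhere, then the resulting vector $w$ satisfies
\begin{equation*}
    \cR_{\eta}(x)-\cR_{\eta}(\xd)\geq\|w\|_{\ell_{1}}^{2}-\|\xd\|_{\ell_{1}}^{2}.
\end{equation*}
The concave term has disappeared, and a tangent to the parabola finishes the argument. This has two consequences.

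\textbullet\ We obtain the variational inequality of \cite{LD25a}, and with it both rate theorems. The proof needs no weight, remainder terms or sublevel set, and no case distinction on $x$. The constants depend only on $\|\xd\|_{\ell_{1}}$ and on the source elements.

\textbullet\ Changing the factor $1-\eta$ in $w$ gives, for small noise, a linear rate whose constant is independent of $\eta\in(0,1]$. This covers the case $\eta=1$, which is not treated by the rate theorems of \cite{LD25a,LD25b}.

What we contribute is the comparison with $w$. The splitting \eqref{eq:split} and the passage from a variational inequality to rates are standard, see \cite{BFH13} and \cite[Proposition 8]{GHS08}. We write them out, so that no result from the cited papers is needed.

Section \ref{sec2} fixes the notation. Section \ref{sec3} proves the theorem of Li and Ding and compares our statement with the printed one, which contains a misprint. Section \ref{sec4} treats the uniform rate.

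\section{Preliminaries}\label{sec2}

We write $e_{i}$ for the $i$th unit vector and $\xr$ for any minimizer in \eqref{eq:tik}.

\begin{definition}\label{def:sparse}
    A sequence $\xd\in\ell_{2}$ is sparse if its support $\cI=\{i\in\mathbb{N}\mid\xd_{i}\neq0\}$ is a finite set.
\end{definition}

Expanding the square of the $\ell_{1}$-norm gives
\begin{equation}\label{eq:double}
    \cR_{\eta}(x)=\sum_{i\neq j}|x_{i}||x_{j}|+(1-\eta)\sum_{i}|x_{i}|^{2},
\end{equation}
where the first sum runs over ordered pairs. Both sides equal $+\infty$ for $x\in\ell_{2}\setminus\ell_{1}$. This decomposition is used for coercivity in \cite[Lemma 2.5]{LD25a}, and sums of pairwise products occur as penalties in \cite{BB16}. It also settles the existence of minimizers, which we record although the estimates of Section \ref{sec3} do not depend on it.

\begin{lemma}\label{lem:ex}
    \textbf{(Existence)} If $\cJ$ has a nonempty sublevel set that is bounded in $\ell_{2}$, then it has a minimizer. This is always the case for $\eta<1$.
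\end{lemma}

\begin{proof}
    The partial sums of \eqref{eq:double} over $i,j\leq N$ are weakly continuous, and $\cR_{\eta}$ is their supremum. Hence $\cR_{\eta}$ is weakly lower semi-continuous, and so is $\cJ$. A nonempty bounded sublevel set is therefore weakly compact and contains a minimizer. The last claim follows from $\cR_{\eta}(x)\geq(1-\eta)\|x\|_{\ell_{2}}^{2}$.
\end{proof}

\section{Convergence rate of regularized solution}\label{sec3}

The following source condition is \cite[Assumption 3.6]{LD25a}, except that we do not require $\xd$ to minimize $\cR_{\eta}$ among the solutions of \eqref{eq:op}.

\begin{assumption}\label{ass:source}
    The sequence $\xd\neq0$ is a sparse solution of \eqref{eq:op} with support $\cI$, and for each $i\in\cI$ there is $\omega_{i}\in Y$ with $e_{i}=A^{*}\omega_{i}$.
\end{assumption}

Put $m=\|\xd\|_{\ell_{1}}>0$ and $K=\sum_{i\in\cI}\|\omega_{i}\|_{Y}>0$. For $x\in\ell_{1}$, let $d=\sum_{i\in\cI}|x_{i}-\xd_{i}|$ and $t=\sum_{i\notin\cI}|x_{i}|$ be the errors on and off the support. Since $x_{i}-\xd_{i}=\langle\omega_{i},Ax-A\xd\rangle$ for $i\in\cI$, we have
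\begin{equation}\label{eq:split}
    \|x-\xd\|_{\ell_{1}}=d+t,\qquad d\leq K\|Ax-A\xd\|_{Y}.
\end{equation}

\begin{lemma}\label{lem:vi}
    \textbf{(Variational inequality)} Let Assumption \ref{ass:source} hold, and set $c_{1}=4mK$, $c_{2}=2mK$, $c_{3}=2m$. For all $\alpha>\beta>0$ and all $x\in\ell_{1}$,
    \begin{equation}\label{eq:vi}
        c_{3}(\alpha-\beta)\|x-\xd\|_{\ell_{1}}\leq\cR_{\alpha,\beta}(x)-\cR_{\alpha,\beta}(\xd)
        +(c_{1}\alpha-c_{2}\beta)\|Ax-A\xd\|_{Y}.
    \end{equation}
\end{lemma}

\begin{proof}
    Let $w_{i}=\min\{|x_{i}|,|\xd_{i}|\}$ for $i\in\cI$ and $w_{i}=(1-\eta)|x_{i}|$ for $i\notin\cI$. Then $0\leq w_{i}\leq|x_{i}|$ and $w_{i}^{2}\leq(1-\eta)|x_{i}|^{2}+\eta|\xd_{i}|^{2}$ for every $i$. Using \eqref{eq:double} and comparing term by term, we get
    \begin{align}
        \cR_{\eta}(x)-\cR_{\eta}(\xd)
        &=\sum_{i\neq j}|x_{i}||x_{j}|+\sum_{i}\left[(1-\eta)|x_{i}|^{2}+\eta|\xd_{i}|^{2}\right]-m^{2}\nonumber\\
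        &\geq\|w\|_{\ell_{1}}^{2}-m^{2}
        \geq2m\left(\|w\|_{\ell_{1}}-m\right)
        \geq2m\left[(1-\eta)t-d\right],\label{eq:chain}
    \end{align}
    where the last step uses $w_{i}\geq|\xd_{i}|-|x_{i}-\xd_{i}|$ for $i\in\cI$. By \eqref{eq:split}, the last bracket is at least $(1-\eta)\|x-\xd\|_{\ell_{1}}-(2-\eta)K\|Ax-A\xd\|_{Y}$. Multiplication by $\alpha$ gives \eqref{eq:vi}.
\end{proof}

\begin{theorem}\label{thm:rate}
    \textbf{(Convergence rate)} Let Assumption \ref{ass:source} hold, let $\alpha>\beta>0$, and put $\lambda=c_{1}\alpha-c_{2}\beta$.\\
    Case 1. If $q=1$ and $\lambda<1$, then
    \begin{equation}\label{eq:case1}
        \|\xr-\xd\|_{\ell_{1}}\leq\frac{1+\lambda}{c_{3}(\alpha-\beta)}\,\delta,\qquad
        \|A\xr-y^{\delta}\|_{Y}\leq\frac{1+\lambda}{1-\lambda}\,\delta.
    \end{equation}
    Case 2. If $q>1$, then
    \begin{equation}\label{eq:case2}
        \|\xr-\xd\|_{\ell_{1}}\leq\frac{B(\lambda)}{c_{3}(\alpha-\beta)},\qquad
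        \|A\xr-y^{\delta}\|_{Y}^{q}\leq2qB(\lambda),
    \end{equation}
    where
    \begin{equation*}
        B(\lambda)=\frac{\delta^{q}}{q}+\lambda\delta+\frac{q-1}{q}\,2^{\frac{1}{q-1}}\lambda^{\frac{q}{q-1}}.
    \end{equation*}
\end{theorem}

\begin{proof}
    Write $r=\|A\xr-y^{\delta}\|_{Y}$. From $\cJ(\xr)\leq\cJ(\xd)$ we get $\xr\in\ell_{1}$ and $\cR_{\alpha,\beta}(\xr)-\cR_{\alpha,\beta}(\xd)\leq(\delta^{q}-r^{q})/q$. As $\|A\xr-A\xd\|_{Y}\leq r+\delta$, Lemma \ref{lem:vi} yields
    \begin{equation}\label{eq:master}
        c_{3}(\alpha-\beta)\|\xr-\xd\|_{\ell_{1}}\leq\frac{\delta^{q}-r^{q}}{q}+\lambda(r+\delta).
    \end{equation}
    For $q=1$ the right side is $(1+\lambda)\delta-(1-\lambda)r$, which gives both bounds in \eqref{eq:case1}. For $q>1$, Young's inequality for the product $\lambda r=(2^{-1/q}r)(2^{1/q}\lambda)$ shows that the right side is at most $B(\lambda)-r^{q}/(2q)$, which gives both bounds in \eqref{eq:case2}.
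\end{proof}

\begin{remark}\label{rem:apriori}
    \textbf{(A priori estimation)} Fix $\eta<1$. If $q>1$ and $\alpha\sim\delta^{q-1}$, then $\lambda\sim\delta^{q-1}$ and $B(\lambda)=\mathcal{O}(\delta^{q})$. Hence $\|\xr-\xd\|_{\ell_{2}}\leq\|\xr-\xd\|_{\ell_{1}}=\mathcal{O}(\delta)$. For $q=1$, any fixed $\alpha$ with $\lambda<1$ gives the same rate.
\end{remark}

\begin{theorem}\label{thm:dp}
    \textbf{(Discrepancy principle)} Let Assumption \ref{ass:source} hold, and let $\alpha>\beta>0$ be such that $\delta\leq\|A\xr-y^{\delta}\|_{Y}\leq\tau\delta$, where $\tau\geq1$. Then
    \begin{equation}\label{eq:dp}
        \|\xr-\xd\|_{\ell_{2}}\leq\|\xr-\xd\|_{\ell_{1}}
        \leq\frac{(c_{1}-c_{2}\eta)(\tau+1)\delta}{c_{3}(1-\eta)}.
    \end{equation}
\end{theorem}

\begin{proof}
    For $\delta\leq r\leq\tau\delta$, the right side of \eqref{eq:master} is at most $\lambda(\tau+1)\delta$.
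\end{proof}

This completes the proof of the rate theorems. The next two remarks only compare them with the text of \cite{LD25a}.

\begin{remark}\label{rem:gap}
    \textbf{(The constants)} Lemma 3.7 of \cite{LD25a} asserts that \eqref{eq:vi} holds on each sublevel set of $\cR_{\alpha,\beta}$ for some $c_{1}>c_{2}$ with $c_{1},c_{3}>0$, so it is contained in Lemma \ref{lem:vi}. The particular values computed there cannot be kept. In \cite[(3.8)]{LD25a}, the denominator under $\cR_{\alpha,\beta}(x)-\cR_{\alpha,\beta}(\xd)$ is decreased, which is justified only if this difference is nonnegative. Take $A$ to be the identity, $\xd=e_{1}$, $x=e_{1}/2$ and $\alpha=1$. The values in \cite{LD25a} are then $c_{1}=2$ and $c_{3}=1$, and as $\beta\to0$ inequality \eqref{eq:vi} would become $1/2\leq1/4$.
\end{remark}

\begin{remark}\label{rem:printed}
    \textbf{(The printed statements)} Estimates \eqref{eq:case1}, \eqref{eq:case2} and \eqref{eq:dp} agree with \cite[Theorems 3.8 and 3.10]{LD25a} except in two places. First, the residual bound of Case 2 is printed there as $r\leq qB(\lambda)$, where $r^{q}\leq qB(\lambda)$ is meant, as in \cite[(3.16)]{LD25b}. The exponent is necessary: for $q=2$, $Ax=(x_{1},0)\in\mathbb{R}^{2}$, $\xd=e_{1}$, $y^{\delta}=(1,\delta)$ and $\alpha=2\beta=\delta$, we have $r\geq\delta$ but $B(\lambda)=\mathcal{O}(\delta^{2})$. Second, the factor $c_{3}$ in \eqref{eq:dp} occurs in their proof but not in their statement.

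    Both the bound with $q$ in place of $2q$ and the bound without $c_{3}$ hold once $c_{1}$ and $c_{2}$ are multiplied by $\kappa=\max\{4,1/c_{3}\}$. This change preserves \eqref{eq:vi}, and hence both theorems. The bound without $c_{3}$ follows from \eqref{eq:dp} for the original constants, because $\kappa\geq1/c_{3}$. It remains to show $r^{q}\leq qB(\kappa\lambda)$. By \eqref{eq:master}, $r^{q}\leq\delta^{q}+q\lambda(r+\delta)$. If $r\leq2\delta$, then $r^{q}\leq\delta^{q}+3q\lambda\delta\leq qB(\kappa\lambda)$. If $r>2\delta$, then $(1-2^{-q})r^{q}\leq\frac{3}{2}q\lambda r$. By concavity, $1-2^{-q}\geq3q/8$ for $0\leq q\leq2$. Thus $r^{q}\leq(4\lambda)^{q/(q-1)}\leq qB(\kappa\lambda)$, since $(q-1)2^{1/(q-1)}\geq1$.
\end{remark}

\section{Uniform convergence rate for $0<\eta\leq1$}\label{sec4}

The bounds of Section \ref{sec3} degenerate as $\eta\to1$, although $\eta=1$ performs best in most of the tables in \cite{LD25a}. We now show that this degeneration does not occur for small noise. The notation $m$, $K$, $d$, $t$ is as before.

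\begin{lemma}\label{lem:uniform}
    Let Assumption \ref{ass:source} hold. For all $0<\eta\leq1$ and all $x\in\ell_{1}$,
    \begin{equation}\label{eq:uniform}
        m\min\left\{\|x-\xd\|_{\ell_{1}},m\right\}\leq\cR_{\eta}(x)-\cR_{\eta}(\xd)+3mK\|Ax-A\xd\|_{Y}.
    \end{equation}
\end{lemma}

\begin{proof}
    Put $s=\min\{t,m\}$ and choose $\theta\in[0,1]$ with $\theta t=s$. Let $w_{i}=\min\{|x_{i}|,|\xd_{i}|\}$ for $i\in\cI$ and $w_{i}=\theta|x_{i}|$ for $i\notin\cI$. The termwise comparison in \eqref{eq:chain} still applies to every product $w_{i}w_{j}$, except for the squares $w_{i}^{2}$ with $i\notin\cI$. These add up to at most $s^{2}\leq ms$. Therefore
    \begin{equation*}
        \cR_{\eta}(x)-\cR_{\eta}(\xd)\geq\|w\|_{\ell_{1}}^{2}-m^{2}-ms\geq2m(s-d)-ms=m(s+d)-3md.
    \end{equation*}
    Since $s+d\geq\min\{t+d,m\}$, the claim follows from \eqref{eq:split}.
\end{proof}

Taking $Ax=y$ in \eqref{eq:uniform} shows that $\xd$ is the only solution of \eqref{eq:op} with minimal penalty. The minimality assumed in \cite{LD25a} is thus a consequence of the source condition.

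\begin{theorem}\label{thm:uniform}
    \textbf{(Uniform rate)} Let Assumption \ref{ass:source} hold, let $\alpha\geq\beta>0$, and put $\mu=3mK\alpha$. Let $x$ satisfy $\cJ(x)\leq\cJ(\xd)$, and consider any one of the following cases.\\
    Case 1. $q=1$, $\mu\leq1$, and $\varepsilon=(1+\mu)\delta/(\alpha m)$.\\
    Case 2. $q>1$ and $\varepsilon=\left[\delta^{q}+q\mu\delta+(q-1)\mu^{q/(q-1)}\right]/(q\alpha m)$.\\
    Case 3. $\delta\leq\|Ax-y^{\delta}\|_{Y}\leq\tau\delta$ and $\varepsilon=3K(\tau+1)\delta$.\\
    If $\varepsilon<m$, then $\|x-\xd\|_{\ell_{1}}\leq\varepsilon$. In Cases 1 and 2, the condition $\varepsilon<m$ also implies that \eqref{eq:tik} has a minimizer.
\end{theorem}

\begin{proof}
    Write $r=\|Ax-y^{\delta}\|_{Y}$. The derivation of \eqref{eq:master}, with Lemma \ref{lem:uniform} in place of Lemma \ref{lem:vi}, gives
    \begin{equation*}
        \alpha m\min\left\{\|x-\xd\|_{\ell_{1}},m\right\}\leq\frac{\delta^{q}-r^{q}}{q}+\mu(r+\delta)\leq\alpha m\varepsilon.
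    \end{equation*}
    The second inequality is immediate in Cases 1 and 3, and is Young's inequality for $\mu r$ in Case 2. As $\varepsilon<m$, it follows that $\|x-\xd\|_{\ell_{1}}\leq\varepsilon$. In Cases 1 and 2 this bounds the whole sublevel set $\{x\mid\cJ(x)\leq\cJ(\xd)\}$, so Lemma \ref{lem:ex} applies.
\end{proof}

\begin{remark}\label{rem:small}
    We have $\varepsilon=\mathcal{O}(\delta)$, uniformly in $\eta$, for fixed $\alpha$ in Case 1, for $\alpha\sim\delta^{q-1}$ in Case 2, and always in Case 3. In particular, $\varepsilon<m$ for small $\delta$. Some smallness condition is necessary at $\eta=1$. If $Ax=x_{1}\in\mathbb{R}$, $\xd=e_{1}$, $\delta=1$ and $y^{\delta}=0$, then every multiple of $e_{2}$ is a minimizer, so the error is unbounded.
\end{remark}

\section{Conclusion}\label{sec5}

The linear convergence rate of $\ell_{1}^{2}-\eta\ell_{2}^{2}$ regularization follows from the termwise comparison \eqref{eq:chain}, which replaces the non-convex penalty by the squared $\ell_{1}$-norm of a clipped vector. For $\eta<1$ this proves the a priori and a posteriori estimates of Li and Ding at every noise level, with explicit constants. For small noise it gives the same rate uniformly up to and including $\eta=1$, with no coercivity assumption.

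\end{document}
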